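# Partial Disentanglement by Counting Edges: A Short Proof of Identifiability via Mechanism Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lachapelle et al. (2026) showed that a latent causal model can be identified, up to a permutation and a graph preserving map, by fitting the data with a graph that has no more edges than the true one. We give a short, self-contained proof at full strength. The original argument selects a permutation at each latent point, then reconciles these choices through the group structure of graph preserving matrices and the topology of their cosets. We instead multiply the true graph by the entrywise absolute value of the transposed Jacobian that relates the two representations. Sparsity fixes the *number* of nonzero entries of this product, and continuity then fixes their *positions*. This single count covers continuous actions, discrete interventions, temporal dependencies, their combination, and the exponential family variant.

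**Keywords:** identifiability, causal representation learning, partial disentanglement, mechanism sparsity

## 1. Introduction

Latent factors cannot in general be recovered from a nonlinear mixture (Hyvärinen and Pajunen, 1999). *Mechanism sparsity* restores identifiability by requiring the learned factors to depend on few actions and few past factors. Its nonparametric theory is due to Lachapelle et al. (2026), cited below as [L26]. Their main results, Theorems 1–3, allow arbitrary graphs and describe which factors may stay entangled.

Let $v$ map the learned representation to the true one. The proof in [L26] shows that, at almost every $z$, the Jacobian $Dv(z)$ has the required zeros after a permutation $P(z)$. Most of the remaining work makes this permutation independent of $z$. The invertible graph preserving matrices are shown to form a group, and permutations are sorted into cosets. The corresponding sets of matrices are then shown to be disjoint and relatively open, and a further lemma treats the exceptional null set ([L26], Proposition 4 and Lemmas 10–12). Another argument matches the permutation obtained from actions with the one obtained from time (their Proposition 6).

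We replace these steps by one chain of inequalities. In the temporal case, with true graph $G$ and learned graph $\hat G$, it reads

$$\|G\|_0\le\big\||Dv|^\top G\big\|_0\le\big\||Dv|^\top G\,|Dv|\big\|_0\le\|\hat G\|_0\le\|G\|_0 .$$

The continuous matrix $|Dv(z)|^\top G$ therefore has a constant number of nonzero entries, and hence a constant support. This support is a row permutation of $G$, which is the desired conclusion.

**Summary of contributions.**

1. We prove Theorems 1–3 of [L26] from one counting lemma, with no added hypothesis and without invoking any result of that paper.
2. We show that *any* permutation contained in the Jacobian at one point works everywhere and for both graphs. The combined guarantee follows at once.
3. We derive their exponential family result (Theorem 5) from the same lemma.

The deconvolution and differentiation steps that lead to the lemma are known. We reprove them so that the argument is complete.

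**Overview.** Section 2 sets up the model. Section 3 states and proves the nonparametric results. Section 4 treats exponential families, and Section 5 discusses earlier work.

**Notation.** For matrices or vectors of equal size, $A\subseteq B$ means that $A_{ij}\ne0$ implies $B_{ij}\neq0$. We write $|A|$ for the entrywise absolute value, $\|A\|_0$ for the number of nonzero entries, and $\mathbb R_G:=\{M: M\subseteq G\}$. A map on a set that is not open is $C^k$ if it has a $C^k$ extension to an open set. Diffeomorphisms are $C^1$. We use two elementary facts.

- **(F1)** If $A\subseteq A'$ and $B\subseteq B'$, with $A',B'$ nonnegative, then $AB\subseteq A'B'$. Indeed, nothing cancels in $A'B'$.
- **(F2)** For every invertible $A$ there is a permutation matrix $P$ with $P^\top\subseteq A$. Take a nonzero term in the expansion of $\det A$.

## 2. Problem Setting & Entanglement Maps

This section recalls the model of [L26] (Section 2.1) and the relation between two models that fit the same data (Section 2.2).

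### 2.1 The Latent Causal Model

There are observations $x^1,\dots,x^T\in\mathbb R^{d_x}$, auxiliary variables $a^0,\dots,a^{T-1}\in\mathcal A\subseteq\mathbb R^{d_a}$, and latent vectors $z^1,\dots,z^T\in\mathbb R^d$. We call $u=(z^{<t},a^{<t})$ a *history*, leaving its time $t$ implicit. A model is a triple $\theta=(f,p,G)$, where $G$ consists of two graphs $G^z\in\{0,1\}^{d\times d}$ and $G^a\in\{0,1\}^{d\times d_a}$.

**Assumption 1 (Observations).** We have $x^t=f(z^t)+n^t$. The noises $n^t\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the latent and auxiliary variables, and $\sigma^2\ge0$ is common to all models. The decoder $f$ is a diffeomorphism from $\mathbb R^d$ onto a closed subset of $\mathbb R^{d_x}$.

**Assumption 2 (Mechanisms).** Given $u$, the vector $z^t$ has density $p(z\mid u)=\prod_{i=1}^d p_i(z_i\mid u)$, where:

1. each $p_i(\cdot\mid u)$ has support $\mathbb R$;
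2. $p_i$ depends on $u$ only through the $z_j^{<t}$ with $G^z_{ij}=1$ and the $a_\ell^{<t}$ with $G^a_{i\ell}=1$;
3. $p_i$ is $C^2$ in $(z_i,z^{<t})$. When $a$ is continuous, $p_i$ is $C^2$ in $(z_i,u)$ and $\mathcal A$ is the closure of its interior.

Together these are Assumptions 1–4 of [L26].

### 2.2 Observational Equivalence and the Entanglement Map

We write $\theta\sim_{\rm obs}\hat\theta$ when both models give $x^{\le T}$ the same law for every $a^{<T}\in\mathcal A^T$. Hats mark the objects of the learned model $\hat\theta$. The following known fact is proved in Appendix A.

**Proposition 1 (Identifiability up to diffeomorphism).** *Let $\theta\sim_{\rm obs}\hat\theta$ satisfy Assumptions 1 & 2. Then $f$ and $\hat f$ have the same image, and the **entanglement map** $v:=f^{-1}\circ\hat f$ is a diffeomorphism of $\mathbb R^d$. For all $z$ and $u$,*

$$\hat p(z\mid u)=p(v(z)\mid v(u))\,|\det Dv(z)|,\tag{1}$$

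*where $v(u)$ is obtained by applying $v$ to each latent vector in $u$.*

## 3. Nonparametric Partial Disentanglement by Counting Edges

We explain what should be counted (Section 3.1), recall graph preserving maps (Section 3.2), state the results (Section 3.3), and prove them (Section 3.4).

### 3.1 A First Insight: Transform Only One Side of the Graph

Put $L:=Dv$. In the temporal case, differentiating (1) will give $L(z)^\top\mathbb R_G L(z)\subseteq\mathbb R_{\hat G}$. We want an object that records how the two representations are aligned and that cannot change with $z$.

**Example 1 (Two candidates that fail).** Let $d=2$ and $\hat G=G$. If $G$ is complete, the inclusion allows $L(z)$ to rotate continuously through a right angle. No permutation is then contained in every $L(z)$. If $G=I$, both the identity and the coordinate swap satisfy the inclusion. The fully transformed graph $|L|^\top G|L|$ equals $I$ for both, so it does not record the alignment.

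The half-transformed graph $|L|^\top G$ behaves correctly in both cases. Its support stays fixed during the rotation, and it distinguishes the identity from the swap.

### 3.2 Graph Preserving Maps

The next two definitions are from [L26]. The *dependency graph* $C\in\{0,1\}^{d\times d}$ of a map $c:\mathbb R^d\to\mathbb R^d$ has $C_{ik}=0$ exactly when $c_i$ does not depend on $z_k$.

**Definition 1 (Graph preservation).** Let $G$ be a binary matrix with $d$ rows. A $d\times d$ matrix $C$ is *$G$-preserving* if $C^\top\mathbb R_G\subseteq\mathbb R_G$. A map is $G$-preserving if its dependency graph is.

For a $C^1$ map $c$, we have the test

$$|Dc(z)|^\top G\subseteq G\ \text{ for all } z\quad\Longrightarrow\quad c\text{ is $G$-preserving}.\tag{2}$$

Indeed, if $C_{ik}=1$, then $Dc(z)_{ik}\ne0$ for some $z$ by the mean value theorem. The hypothesis thus gives $C^\top G\subseteq G$, and (F1) gives $C^\top M\subseteq C^\top G\subseteq G$ for every $M\in\mathbb R_G$. In words, $c_i$ can involve $z_k$ only if $G_{i,\cdot}\subseteq G_{k,\cdot}$.

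**Definition 2 (Consistency).** Suppose the conclusions of Proposition 1 hold. The two models are

- *$a$-consistent* if, for some permutation matrix $P$, we have $\hat G^a=PG^a$ and $c:=v\circ P$ is $G^a$-preserving;
- *$z$-consistent* if, for some permutation matrix $P$, we have $\hat G^z=PG^zP^\top$ and $c:=v\circ P$ is both $G^z$- and $(G^z)^\top$-preserving.

In either case $c$ is a diffeomorphism and $v=c\circ P^\top$.

### 3.3 Identifiability via Sparse Actions and Sparse Temporal Dependencies

In this subsection, $\theta\sim_{\rm obs}\hat\theta$ are two models satisfying Assumptions 1 & 2. We let $P$ be **any** permutation matrix with $P^\top\subseteq Dv(0)$; one exists by (F2). The sufficient influence assumptions are stated in Section 3.4.

**Theorem 1 (Continuous or discrete auxiliary variables; [L26], Theorems 1 & 2).** *Suppose that*

1. ***[Sufficient influence of $a$]*** *$\theta$ satisfies Assumption 3.*

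*Then $PG^a\subseteq\hat G^a$. If in addition*

2. ***[Sparsity]*** *$\|\hat G^a\|_0\le\|G^a\|_0$,*

*then the models are $a$-consistent, with permutation $P$.*

**Theorem 2 (Temporal dependencies; [L26], Theorem 3).** *Suppose that*

1. ***[Sufficient influence of $z$]*** *$\theta$ satisfies Assumption 4.*

*Then $PG^zP^\top\subseteq\hat G^z$. If in addition*

2. ***[Sparsity]*** *$\|\hat G^z\|_0\le\|G^z\|_0$,*

*then the models are $z$-consistent, with permutation $P$.*

**Remark 1 (Combining the theorems).** Both theorems use the same $P$. When both apply, the single map $c=v\circ P$ preserves $G^a$, $G^z$ and $(G^z)^\top$, which is the combined guarantee of [L26]. Their graphical criterion (Assumption 5 there) says that no row of $[\,G^a\ \ G^z\ \ (G^z)^\top]$ is contained in another row. In that case each $c_i$ involves only $z_i$, so disentanglement is complete.

### 3.4 Proofs of Theorems 1 & 2 and their Sufficient Influence Assumptions

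#### 3.4.1 The Counting Lemma

**Lemma 1 (Counting edges).** *Let $G,\hat G\in\{0,1\}^{m\times n}$. Let $A(z)\in\mathbb R^{m\times m}$ and $B(z)\in\mathbb R^{n\times n}$ be invertible and continuous in $z\in\mathbb R^d$, with*

$$A(z)^\top\,\mathbb R_G\,B(z)\subseteq\mathbb R_{\hat G}\quad\text{for a dense set of } z.\tag{3}$$

*Let $P,Q$ be permutation matrices with $P^\top\subseteq A(0)$ and $Q^\top\subseteq B(0)$. Then $PGQ^\top\subseteq\hat G$. If also $\|\hat G\|_0\le\|G\|_0$, then $PGQ^\top=\hat G$ and, for every $z$,*

$$|A(z)P|^\top G\subseteq G,\qquad |B(z)Q|^\top G^\top\subseteq G^\top.\tag{4}$$

**Proof.** Suppose $G_{ij}=1$ and $\hat G_{i'j'}=0$. Applying (3) to $e_ie_j^\top$ gives $A(z)_{ii'}B(z)_{jj'}=0$ on a dense set, and hence everywhere by continuity. Summing absolute values over the edges $(i,j)$ of $G$ yields

$$|A(z)|^\top G\,|B(z)|\subseteq\hat G\quad\text{for all } z.\tag{5}$$

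At $z=0$, (F1) gives $PGQ^\top\subseteq\hat G$. Assume now that $\|\hat G\|_0\le\|G\|_0$, so that this inclusion is an equality.

Let $K(z):=|A(z)|^\top G$. By (F1) and (F2), $K(z)$ contains a row permutation of $G$, and $K(z)|B(z)|$ contains a column permutation of $K(z)$. Together with (5), this gives

$$\|G\|_0\le\|K(z)\|_0\le\big\|K(z)|B(z)|\big\|_0\le\|\hat G\|_0\le\|G\|_0 .$$

So $K(z)$ has exactly $\|G\|_0$ nonzero entries for every $z$. Entries that are nonzero at a point remain so nearby, and the count leaves no room for new ones. The support of $K$ is therefore locally constant, and hence constant on $\mathbb R^d$.

Since $PG\subseteq K(0)$ and the counts agree, this support is that of $PG$. Thus $|A(z)P|^\top G=P^\top K(z)\subseteq G$. Transposing (3) exchanges the roles of $A$ and $B$ and gives the other half of (4). ∎

When $B=Q=I$, the first paragraph already gives $|A(z)|^\top G\subseteq\hat G=PG$. This is all that Theorem 1 requires.

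#### 3.4.2 The Sufficient Influence Assumptions

Let $\rho(z\mid u):=\nabla_z\log p(z\mid u)$ be the score, a column vector defined wherever $p(z\mid u)>0$. We use two operations on its history argument.

- $D^\tau$ is the Jacobian with respect to $z^\tau$, for $1\le\tau<t$.
- $\delta^\tau_\ell$ acts on $a^\tau_\ell$, for $0\le\tau<t$. For continuous $a$, it is the partial derivative. For discrete $a$, it is a difference between two admissible histories that differ only in $a^\tau_\ell$.

Identities involving derivatives in $a$ are obtained in the interior of $\mathcal A^t$ and extend to $\mathcal A^t$ by continuity.

By Assumption 2, $\rho_i=\partial_{z_i}\log p_i$ involves the history only through the parents of $i$. Hence every model satisfies

$$\delta^\tau_\ell\rho\subseteq G^a_{\cdot,\ell},\qquad D^\tau\rho\subseteq G^z.\tag{6}$$

Sufficient influence asks that the true model fill the space these constraints allow.

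**Assumption 3 (Sufficient influence of $a$).** For almost every $y\in\mathbb R^d$ and every $\ell$, the vectors $\delta^\tau_\ell\rho(y\mid u)$ span $\mathbb R_{G^a_{\cdot,\ell}}$. Here $t$, $\tau$, $u$ and, in the discrete case, the increment range over all values for which the vector is defined.

**Assumption 4 (Sufficient influence of $z$).** For almost every $y\in\mathbb R^d$, the matrices $D^\tau\rho(y\mid u)$ span $\mathbb R_{G^z}$. Here $t$, $\tau$ and $u$ range over all values with $z^\tau=y$ for which the matrix is defined.

Assumption 3 is Assumption 6 (continuous case) or 7 (discrete case) of [L26], and Assumption 4 is their Assumption 8. Those versions ask for a basis drawn from the same families, which is equivalent.

#### 3.4.3 Proof of Theorems 1 & 2

Let $L:=Dv$, which is continuous and invertible. By (1), $\hat p(z\mid u)$ and $p(v(z)\mid v(u))$ are positive at the same points. Near such a point, $\log|\det L|$ is the difference of their logarithms, so it is $C^1$ in $z$, and

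$$\hat\rho(z\mid u)=L(z)^\top\rho(v(z)\mid v(u))+\nabla\log|\det L(z)| .$$

The last term does not involve $u$. Therefore

$$\begin{aligned}\delta^\tau_\ell\hat\rho(z\mid u)&=L(z)^\top\,(\delta^\tau_\ell\rho)(v(z)\mid v(u)),\\ D^\tau\hat\rho(z\mid u)&=L(z)^\top\,(D^\tau\rho)(v(z)\mid v(u))\,L(z^\tau).\end{aligned}\tag{7}$$

By (6), the left sides are supported on $\hat G^a_{\cdot,\ell}$ and $\hat G^z$, respectively.

Consider the $z$ for which the relevant influence assumption holds at $y=v(z)$. They form a dense set, since sets of full measure are dense and $v$ is a homeomorphism. Moreover, $u\mapsto v(u)$ is a bijection of histories, and $v(z^\tau)=y$ exactly when $z^\tau=z$. Taking spans in (7), column by column in the first line, gives for these $z$

$$\begin{aligned}L(z)^\top\mathbb R_{G^a}&\subseteq\mathbb R_{\hat G^a}&&\text{under Assumption 3},\\ L(z)^\top\mathbb R_{G^z}L(z)&\subseteq\mathbb R_{\hat G^z}&&\text{under Assumption 4}.\end{aligned}$$

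Apply Lemma 1 with $(A,B,Q)=(L,I,I)$ in the first case and $(A,B,Q)=(L,L,P)$ in the second. This gives the stated graph inclusions, and equality under sparsity. Finally, $c=v\circ P$ has Jacobian $Dc(z)=L(Pz)P$, so (4) and (2) show that $c$ preserves the required graphs. ∎

## 4. Counting Edges in Exponential Families

For exponential families, [L26] remove the restriction $z^\tau=y$ from Assumption 4. Lemma 1 covers this result too. The reduction to a constant matrix follows Khemakhem et al. (2020) and [L26].

**Theorem 3 (Temporal dependencies in exponential families; [L26], Theorem 5).** *Let $\theta\sim_{\rm obs}\hat\theta$ satisfy Assumptions 1 & 2, with*

$$p_i(z_i\mid u)=h_i(z_i)\exp\{s_i(z_i)\lambda_i(u)-\psi_i(u)\},$$

*and likewise for $\hat p_i$ with $\hat\lambda_i,\hat\psi_i$. Let $s(z):=(s_i(z_i))_{i=1}^d\in\mathbb R^d$ be a diffeomorphism onto its image. Suppose that*

1. ***[Variability]*** *for some histories $u_0,\dots,u_d$, the vectors $\lambda(u_r)-\lambda(u_0)$, $1\le r\le d$, are linearly independent;*
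2. ***[Sufficient influence of $z$]*** *the matrices $\Lambda^\tau(u):=D^\tau\lambda(u)\,Ds(z^\tau)^{-1}$ span $\mathbb R_{G^z}$.*

*Then $PG^zP^\top\subseteq\hat G^z$ for some permutation matrix $P$. If in addition*

3. ***[Sparsity]*** *$\|\hat G^z\|_0\le\|G^z\|_0$,*

*then the models are $z$-consistent and $s(v(z))=CP^\top s(z)+b$. Here $b\in\mathbb R^d$, and $C$ is an invertible matrix that is $G^z$- and $(G^z)^\top$-preserving.*

**Proof.** Full support makes each $h_i$ positive on a dense set. Comparing $\log p_i(\cdot\mid u)$ at two points of that set shows that $\lambda_i$ is $C^1$ in $z^{<t}$ and involves only the parents of $i$. The same holds for $\hat\lambda_i$. As $Ds$ is diagonal, $\hat\Lambda^\tau(u)\subseteq\hat G^z$.

Take logarithms in (1) for two histories $u,u'$ and subtract. The function

$$z\mapsto s(z)^\top\big[\hat\lambda(u)-\hat\lambda(u')\big]-s(v(z))^\top\big[\lambda(v(u))-\lambda(v(u'))\big]\tag{8}$$

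is constant on a dense set, hence on $\mathbb R^d$. The choices $v(u)=u_r$ and $v(u')=u_0$ give an invertible linear system for $s(v(z))$. Its solution has the form $s(v(z))=Ms(z)+b$. Differentiating gives

$$Ds(v(z))\,L(z)=M\,Ds(z).\tag{9}$$

So $M$ is invertible and has the same support as every $L(z)$.

Substitute $s\circ v=Ms+b$ in (8) and differentiate in $z$. Since $Ds$ is invertible, $\hat\lambda(u)-M^\top\lambda(v(u))$ does not depend on $u$. Applying $D^\tau$ and using (9) gives $\hat\Lambda^\tau(u)=M^\top\Lambda^\tau(v(u))M$. Hence $M^\top\mathbb R_{G^z}M\subseteq\mathbb R_{\hat G^z}$.

Apply Lemma 1 with $A=B=M$ and $Q=P$, where $P^\top\subseteq M$. This gives the claims about the graphs. Under sparsity, $C:=MP$ preserves $G^z$ and $(G^z)^\top$ by (4) and (F1). The Jacobian of $v\circ P$ has the support of $C$, so (2) gives $z$-consistency. ∎

## 5. Related Work

**Mechanism sparsity.** The theorems, their assumptions, graph preserving maps and the identities (7) are due to [L26]. Theirs is the only earlier proof of the nonparametric theorems that we know. Extracting a permutation from the determinant, and using sparsity to turn a graph inclusion into an equality, go back to Lachapelle et al. (2022) and Lachapelle and Lacoste-Julien (2022). Those papers treat a constant matrix, and the first paragraph of the proof of Lemma 1 adapts their argument. Related sparsity guarantees, for different models and hypotheses, are given by Baumgartner et al. (2026), Zheng et al. (2026) and X. Li et al. (2026). The last of these also chooses a permutation once, from a single nonsingular matrix.

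**Nonlinear ICA.** Proposition 1 is Proposition 2 of [L26], stated here for smooth mechanisms. It builds on Khemakhem et al. (2020) and Ahuja et al. (2022). Eliminating the Jacobian determinant by varying a conditioning variable is standard (Hyvärinen et al., 2019).

**From local to global disentanglement.** The coset argument of [L26] is close to Lemma 11 of Lachapelle et al. (2023), which concerns block permutation matrices. Matthes et al. (2026) give further local-to-global results. It is folklore that a continuous matrix with a constant number of nonzero entries has locally constant support. That observation does not apply to $Dv$ here, because its support can vary under partial disentanglement. Our contribution is to apply it to $|Dv|^\top G$, whose count is forced by sparsity.

**Graphs and matrix spaces.** Y. Li et al. (2022, Proposition 6.2) show that one directed graph embeds in another exactly when its matrix space is congruent to a subspace of the other's. This corresponds to the first conclusion of Lemma 1 for constant $A=B$.

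## 6. Conclusion

The mechanism sparsity theorems follow from a change of variables, a differentiation in the history, and a count of the edges of a half-transformed graph. The proof needs no group structure and never compares permutations chosen at different points. The group property remains useful for a separate fact, namely that consistency is an equivalence relation. The argument also shows that sufficient influence is needed only on a dense set, and that the permutation can be read from the Jacobian at a single point.

## Appendix A. Proof of Proposition 1

Fix $a^{<T}$, and let $(z^t)$ and $(\hat z^t)$ be the latent processes of the two models. The characteristic function of $x^{\le T}$ is that of $(f(z^t))_{t\le T}$ times that of the noise. The noise factor is the same in both models and never vanishes. Hence $(f(z^t))_{t\le T}$ and $(\hat f(\hat z^t))_{t\le T}$ have the same law.

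Each $z^{\le t}$ has full support, since integrating one transition at a time gives every open box positive probability. The support of $f(z^1)$ is then $f(\mathbb R^d)$: this set is closed, it has probability one, and every open set meeting it has a nonempty open preimage. The same holds for $\hat f$, so the images coincide. Thus $v=f^{-1}\circ\hat f$ is a diffeomorphism of $\mathbb R^d$, and $(v(\hat z^t))_{t\le T}$ has the law of $(z^t)_{t\le T}$.

Write $u^r=(z^{<r},a^{<r})$. Changing variables in the law of the first $t$ latent vectors gives

$$\prod_{r\le t}\hat p(z^r\mid u^r)=\prod_{r\le t}p(v(z^r)\mid v(u^r))\,|\det Dv(z^r)|$$

almost everywhere, and hence everywhere by continuity. By full support, the common value of the products up to $t-1$ is positive for a dense set of $z^{<t}$ (it equals $1$ when $t=1$). Dividing by it proves (1) on that set, and continuity extends (1) to all histories. ∎

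## References

K. Ahuja, J. Hartford and Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.

M. W. Baumgartner, A. Lei, J. Watson and I. Posner. Disentangling dynamical systems: causal representation learning meets local sparse attention. arXiv:2603.14483, 2026.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

A. Hyvärinen, H. Sasaki and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem, D. P. Kingma, R. P. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

S. Lachapelle and S. Lacoste-Julien. Partial disentanglement via mechanism sparsity. arXiv:2207.07732, 2022.

S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023. arXiv:2307.02598.

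S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. *CLeaR*, 2022. arXiv:2107.10098.

[L26] S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste and S. Lacoste-Julien. Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27(71):1–90, 2026. arXiv:2401.04890.

X. Li, K. Zhang and Y. Zheng. Where latents belong and how they flow: joint identification of structural roles. arXiv:2610.23074, 2026.

Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson and C. Zhang. Connections between graphs and matrix spaces. arXiv:2206.04815, 2022.

S. Matthes, Z. Han and H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. *ICLR*, 2026. arXiv:2509.22196.

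Y. Zheng, Z. Li, S. Fan, A. G. Wilson and K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.
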